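# Tight Bounds for Non-Adaptive Randomized Group Testing with Late Defectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized group testing algorithm assumes that the defective items are fixed before the tests are drawn. We ask what happens if, besides $d$ such items, an adversary who has seen the tests makes $k$ more items defective. Let $c(d,k)\ln n$ be the optimal number of non-adaptive tests as the number of items $n$ tends to infinity. For $\ln\ln d\ll k\ll\sqrt d$ we prove
$$c(d,k)=(1+o(1))\,d\,\Gamma\!\left(\frac{k}{\ln d}\right),\qquad \Gamma(\kappa)=\inf_{x,\lambda>0}\frac{1+\kappa\lambda}{-x\ln\left(1-(1-e^{-\lambda})e^{-x}\right)}.$$
The lower bound holds for every distribution on test matrices, every decoder and every constant failure probability. In particular, for $\ln\ln d\ll k\ll\ln d$ the optimal constant of $d\ln n$ is $1/(\ln2)^2$, whereas for $k=0$ it is $1/\ln 2$.

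## 1 Introduction

In *group testing* [8], an unknown subset of the items $[n]=\{1,\dots,n\}$ is *defective*. A *test* is a set of items. It is *positive* if it contains a defective item and *negative* otherwise. A non-adaptive algorithm chooses all of its $m$ tests in advance, as the rows of a binary $m\times n$ matrix $M$. We write $X_j\subseteq[m]$ for the set of tests that contain item $j$.

With at most $d$ defectives, a deterministic algorithm needs $\Omega(d^2\log n/\log d)$ tests [9, 12], while a randomized one needs only $O(d\log n)$. The saving rests on the assumption that no defective item depends on the matrix. We study how the number of tests grows when this assumption fails for a few items.

Fix a constant $0<\delta<1$. First, a set $I$ of at most $d$ items is fixed. The algorithm then draws a matrix and a decoding rule, from any distribution. Finally, an adversary who sees them adds a set $K$ of at most $k$ *late defectives*. The algorithm *succeeds* if it outputs $I\cup K$ for every such $K$. This is a semi-random model in the spirit of [4]. Let $m(n,d,k)$ be the least number of tests with which the success probability is at least $1-\delta$ for every $I$.

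Following Bshouty, Haddad and Haddad-Zaknoon [6], we let $n\to\infty$ first and $d\to\infty$ afterwards, and study
$$c(d,k)=\lim_{n\to\infty}\frac{m(n,d,k)}{\ln n}.$$
The limit need not exist: our upper bounds hold for the limit superior and our lower bounds for the limit inferior. Throughout, $N=\ln n$, $L=\ln d$ and $k=k(d)$. We take $d$ sufficiently large and $n$ sufficiently large in terms of $d$. Unless stated otherwise, $o(1)$ refers to $d\to\infty$.

### 1.1 Old and New Results

The matrix $M$ is *$(n,I)$-disjunct* if $X_j\not\subseteq\bigcup_{i\in I}X_i$ for every $j\notin I$. In that case, discarding the items of the negative tests leaves exactly $I$. We call $M$ *$(n,I,k)$-disjunct* if it is $(n,I\cup K)$-disjunct for every $K$ with $|K|\le k$. Define $c^D(d,k)$ like $c(d,k)$, with this property in place of success.

If $X_j\subseteq\bigcup_{i\in I\cup K}X_i$, then $I\cup K$ and $I\cup K\cup\{j\}$ give the same answers. Hence, as in [6],
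$$c^D(d,k-1)\le c(d,k)\le c^D(d,k)\qquad(k\ge1).\tag{1}$$

For $k=0$ the counting bound is tight, that is, $c(d,0)=d/\ln2$. See Sebő [17] for a known number of defectives, and Lemma 11 for a bounded number.

For disjunctness with $k=0$, the constant of $d\ln n$ is determined in [6] for four random models; see also [5]. It is $e$ for the two models with independent rows. It is $1/(\ln2)^2$ for constant-weight columns and for the uniform transversal design (UTDq). These lower bounds apply to those models only.

D'yachkov, Vorobyev, Polyanskii and Shchukin [10] also obtain $1/(\ln 2)^2$ for constant-weight columns, and they ask for any improvement of the counting bound for arbitrary matrices. Lower bounds with the constant $1/(\ln2)^2$ for arbitrary matrices are known for related problems in which $d$ is a power of $n$ [7, 15, 16]. We know of no earlier treatment of late defectives.

Put
$$v(x,\lambda)=-\ln\left(1-(1-e^{-\lambda})e^{-x}\right),\qquad\phi(\lambda)=\sup_{x>0}x\,v(x,\lambda),\qquad\Gamma(\kappa)=\inf_{\lambda>0}\frac{1+\kappa\lambda}{\phi(\lambda)}.$$

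**Theorem 1.** *If $k/\ln\ln d\to\infty$ and $k=o(\sqrt d)$, then both $c(d,k)$ and $c^D(d,k)$ equal*
$$(1+o(1))\,d\,\Gamma(k/\ln d).$$

The theorem has three regimes.

1. For $\ln\ln d\ll k\ll\ln d$, the constant is $1/(\ln2)^2$. Thus UTDq withstands these late defectives at no extra cost, and no other matrix or decoder does better.
2. For $k\sim\kappa\ln d$, the constant is $\Gamma(\kappa)$; see Table 1.
3. For $\ln d\ll k\ll\sqrt d$, the optimal number of tests is $(e+o(1))\,dk\ln n/\ln d$.

In all three, the decoder that discards the items of negative tests is asymptotically optimal.

| $\kappa$ | $0$ | $1/4$ | $1/2$ | $1$ | $2$ | $4$ | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\Gamma(\kappa)$ | 2.08 | 3.79 | 5.05 | 7.26 | 11.2 | 18.4 | $\sim e\kappa$ |

*Table 1. The optimal constant of $d\ln n$ when $k/\ln d\to\kappa$, rounded.*

Section 2 shows that UTDq attains the bound for $k=d^{o(1)}$. Section 3 reaches $k=o(\sqrt d)$ with algebraic-geometry codes. Sections 4 and 5 give the lower bounds, and Section 5 is the main part of the work. To obtain Theorem 1, pass to a subsequence on which $k/\ln d$ converges in $[0,\infty]$. Then combine (1), Lemma 10, Theorem 3, and Theorems 4 and 5 applied to $k-1$.

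We do not determine the constant outside the stated range. In particular, the question of [10], which concerns $c^D(d,0)$, is not settled here. For fixed $\epsilon>0$ and all $k\le d^{1-\epsilon}$, the counting bound and Theorems 2 and 4 do give $c(d,k)=\Theta(d+dk/\ln d)$.

## 2 The UTDq Model

A $q$-ary $m'\times n$ matrix defines $m=qm'$ tests [14]: for each row and each symbol, test the items that have this symbol in this row. In the UTDq model, the entries of the $q$-ary matrix are independent and uniform. We prove:

**Theorem 2.** *If $1\le k=o(d)$, then the UTDq model gives*
$$c^D(d,k)\le(1+o(1))\,d\,\Gamma\!\left(\frac k{\ln(d/k)}\right).$$

Lemma 1 gives a sufficient condition, which is used again in Section 3. Lemma 2 verifies it for UTDq. For $j\notin J$, let $\rho(j,J)$ be the number of $q$-ary rows in which the symbol of $j$ differs from the symbols of all the items of $J$.

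**Lemma 1.** *Fix $x,\lambda,\epsilon>0$. Let $q=(1+o(1))d/x$, let $\kappa'=\kappa'(d)>0$, and put*
$$z=\kappa'N,\qquad m'=\left\lceil\frac{(1+\epsilon)(1+\lambda\kappa')N}{v(x,\lambda)}\right\rceil.$$
*Suppose that a random $q$-ary $m'\times n$ matrix has the following properties.*

*(a) For all $|I|\le d$ and $j\notin I$,*
$$\mathbf E\,e^{-\lambda\rho(j,I)}\le4^d\left(1-(1-e^{-\lambda})(1-1/q)^d\right)^{m'}.$$

*(b) With probability at least $1-1/n$, we have $\rho(j,K)\ge m'-z$ for all $|K|\le k$ and $j\notin K$.*

*Then, for every $|I|\le d$, the test matrix is $(n,I,k)$-disjunct with probability at least $1-\delta$. In particular,*
$$c^D(d,k)\le(1+\epsilon+o(1))\,d\,\frac{1+\lambda\kappa'}{x\,v(x,\lambda)}.$$

*Proof.* Since $(1-1/q)^d\to e^{-x}$, Markov's inequality gives
$$\Pr[\rho(j,I)\le z]\le4^d\exp\left(\lambda\kappa'N-(1+\epsilon/2)(1+\lambda\kappa')N\right)\le4^dn^{-1-\epsilon/2}.$$
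So, with probability at least $1-\delta$, the event in (b) holds and $\rho(j,I)>z$ for all $j\notin I$. Then $\rho(j,I\cup K)\ge\rho(j,I)-z>0$ whenever $|K|\le k$ and $j\notin I\cup K$. ∎

**Lemma 2.** *Let $1\le k=o(d)$. The UTDq model satisfies (a) and (b) with $q=\lceil d/x\rceil$ and*
$$\kappa'=\frac{(1+\epsilon)k}{\ln(d/k)}+\epsilon.$$

*Proof.* The variable $\rho(j,I)$ is binomial with parameters $m'$ and $(1-1/q)^{|I|}$, which gives (a).

For (b) it suffices to consider $|K|=k$. Since $\kappa'\ge\epsilon$, we have $m'/z=O(1)$. The probability that the event in (b) fails is therefore at most
$$n^{k+1}\binom{m'}{\lceil z\rceil}\left(\frac kq\right)^{\lceil z\rceil}\le n^{k+1-\kappa'(\ln(d/k)-O(1))}\le\frac1n.\qquad∎$$

Letting $\epsilon\to0$ and applying Lemma 10(ii) proves Theorem 2.

## 3 The Algebraic Transversal Model

In this model the columns of the $q$-ary matrix are $n$ distinct words, chosen uniformly at random from an algebraic-geometry code. We prove:

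**Theorem 3.** *If $1\le k=o(\sqrt d)$, then $c^D(d,k)\le(1+o(1))\,d\,\Gamma(k/\ln d)$.*

We use the following consequence of the results of Ihara [13] and of Tsfasman, Vlăduţ and Zink [19] on modular curves, together with the Riemann–Roch theorem; see [18].

> Let $q$ be the square of a prime. For every sufficiently large $m'$ there is an integer $0\le g\le3m'/(\sqrt q-1)$ with the following property. For every integer $b$ with $2g<b<m'$, there is a linear code in $\mathbb F_q^{m'}$ of dimension $b+1-g$ in which distinct words agree in at most $b$ positions, and any $b-2g$ positions of a uniformly random word are independent and uniform.

The distance of the code controls the late defectives, as in [14]. The dual distance controls the others, an idea used by Barg and Mazumdar [3].

**Lemma 3.** *Let $1\le k=o(\sqrt d)$, and let $q=(1+o(1))d/x$ be the square of a prime. With $\kappa'=(1+\epsilon)k/L$ and $b=\lceil\log_q(2n)\rceil+g$, the model satisfies (a) and (b) of Lemma 1.*

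*Proof.* We have $m'=\Theta((1+k/L)N)$, and hence $g=o(N/L)$. It follows that
$$b=(1+o(1))N/L,\qquad b-2g\ge b/2,\qquad m'/b=o(\sqrt q).$$
The code has at least $2n$ words. Since $kb\le z$, the event in (b) always holds.

For (a), fix the word of $j$ and expose the words of $I$ one at a time. Each is uniform on a set that contains at least half of the code and excludes the word of $j$. Let $R$ be the set of rows in which no exposed word agrees with $j$. Let $\xi\le b$ be the number of rows of $R$ in which the next word agrees with $j$.

For $0\le s\le e^\lambda$, expand $(1+s)^\xi$ over the subsets of these $\xi$ rows. This gives
$$\begin{aligned}\mathbf E(1+s)^\xi&\le2\sum_{r\le b}\binom{|R|}rs^rq^{-\min(r,\,b-2g)}\\&\le2\left(1+\frac sq\right)^{|R|}+2\left(\frac{e^{1+\lambda}m'}{b\sqrt q}\right)^b\le4\left(1+\frac sq\right)^{|R|}.\end{aligned}$$
Taking $s=1/\theta-1$ with $e^{-\lambda}\le\theta\le1$, we get
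$$\mathbf E\,\theta^{|R|-\xi}\le4\left(1-(1-\theta)(1-1/q)\right)^{|R|}.$$
Apply this $|I|$ times, starting from the last word and $\theta=e^{-\lambda}$. This proves (a). ∎

A suitable $q$ exists by the prime number theorem. Letting $\epsilon\to0$ and applying Lemma 10(ii) proves Theorem 3.

## 4 Arbitrary Designs with Many Late Defectives

In both lower bounds we fix the matrix and draw the items of $I$ independently and uniformly. By averaging, it suffices to show that every matrix fails to be $(n,I,k)$-disjunct with probability greater than $\delta$. Adding empty tests changes nothing, so we may prescribe the number of rows exactly. We prove:

**Theorem 4.** *For every $k\ge1$, we have $c^D(d,k)\ge(1-o(1))\,e\,dk/\ln d$.*

A set $Q\subseteq X_j$ is an *own subset* of $j$ if no $X_{j'}$ with $j'\ne j$ contains it. The second half of the proof below is the own-subset count of Erdős, Frankl and Füredi [11].

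**Lemma 4.** *Fix $0<\epsilon<1$. Let $M$ have $m=\lfloor(1-\epsilon)edkN/L\rfloor$ rows, and let $I$ consist of $d$ random items. With probability $1-o(1)$, the matrix $M$ is not $(n,I,k)$-disjunct.*

*Proof.* Let $R_j=X_j\setminus\bigcup_{i\in I}X_i$. Call a test *large* if it contains more than $2Ln/d$ items, and *small* otherwise. The expected number of large negative tests is at most $m/d^2$. So, with probability $1-o(1)$, there are at most $m/d^{3/2}$ of them.

Call an item *light* if it lies in at most $m/d^{3/4}$ small tests. All but a $2L/d^{1/4}$ fraction of the items are light. For a small test $t$, let $\alpha_tn$ be the number of light items in it. Let $Z$ be the sum of $\alpha_t$ over the small tests that contain no light item of $I$. Then
$$\mathbf EZ=\sum_t\alpha_t(1-\alpha_t)^d\le\frac m{ed}.$$
Changing one item of $I$ changes $Z$ by at most $2Lm/d^{7/4}$. The Efron–Stein inequality gives $\mathbf{Var}\,Z=o(m^2/d^2)$. Hence, with probability $1-o(1)$,
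$$\frac1n\sum_{j\text{ light}}|R_j|\le Z+\frac m{d^{3/2}}\le(1+o(1))\frac m{ed}.$$

In this case at least $\epsilon n/4$ items have $|R_j|\le r_0:=(1+\epsilon/2)m/(ed)$. So there are $r\le r_0$ and a set $C$ of at least $(\epsilon n/4-d)/(m+1)$ items outside $I$, all with $|R_j|=r$.

Suppose that $M$ is $(n,I,k)$-disjunct. Then $r\ge1$. Put $b=\lceil r/k\rceil$. For $j\in C$, place $R_j$ on a circle in random order and cover it by $k$ arcs of length $b$. Some arc is an own subset of $j$, since otherwise $k$ other items cover $R_j$. Each arc is a uniform $b$-subset of $R_j$, so $j$ has at least $\binom rb/k$ own subsets of size $b$. Therefore
$$|C|\le k\binom mb\Big/\binom rb\le k\left(\frac{em}r\right)^b.$$
Since $r\ln(em/r)$ increases with $r$,
$$\ln|C|\le\frac{r_0}k(L+2)+\ln(ekm)\le\left(1-\frac\epsilon2\right)\left(1+\frac2L\right)N+\ln(ekm).$$
This contradicts the lower bound on $|C|$. ∎

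## 5 Arbitrary Designs with Few Late Defectives

We prove:

**Theorem 5.** *If $k/\ln\ln d\to\infty$ and $k/\ln d\to\kappa^*<\infty$, then*
$$c^D(d,k)\ge(1-o(1))\,d\,\Gamma(\kappa^*).$$

Here it is not enough to consider a typical item. We must find the rare items that $I$ covers unusually well. We expose $I$ one item at a time and keep a shrinking set of items that overlap the exposed ones heavily.

Lemma 5 makes this set regular. Lemma 6 shows that, for regular sets, overlap can be gained about as cheaply as if the entries of the matrix were independent. Lemmas 7 and 8 add up the gains, and Lemma 9 chooses the late defectives.

**Parameters.** Fix $\kappa\ge0$, $0<c_0<\Gamma(\kappa)$ and $0<\epsilon<1/4$. Let $M$ have $m=\lfloor c_0dN\rfloor$ rows, and let $I$ consist of $d+2\lceil\epsilon d\rceil$ random items. Fix $0<\gamma<1$ with $(1+\gamma)c_0\le(1-\gamma)\Gamma(\kappa)$. By the definition of $\Gamma$,
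$$(1+\gamma)c_0\,\phi(\lambda)-\kappa\lambda\le1-\gamma\qquad\text{for all }\lambda>0.\tag{2}$$
Put
$$w=\frac{8c_0N}{\epsilon^2\gamma},\qquad\tau=L^{-10},\qquad\zeta=\frac N{d^2}.$$
Fix a constant $\Lambda\ge4$ so large that
$$\frac{\kappa+1}\Lambda\le\frac\gamma4,\qquad\frac2\Lambda\le\epsilon^2,\qquad\int_0^{2/\Lambda}\ln(1+u^{-3})\,du\le\frac\gamma{10},\tag{3}$$
and $y\ge24c_0\ln(1+y^3)$ for all $y\ge\Lambda/2$. The constants in $O(\cdot)$ depend only on $\kappa,c_0,\epsilon,\gamma,\Lambda$.

**Regular sets.** For a nonempty set $C$ of items, let $p^C_t$ be the fraction of $C$ that lies in test $t$. For $p,p'\in[0,1]^m$, put
$$H(p,p')=\sum_t\left(\sqrt{p_t}-\sqrt{p'_t}\right)^2.$$
For every set $T$ of tests,
$$\sum_{t\in T}p_t\le2\sum_{t\in T}p'_t+2H(p,p').\tag{4}$$
The pair $(C,p)$ is *$\xi$-regular* if every nonempty $C'\subseteq C$ satisfies
$$H(p^{C'},p)\le4L^2\left(\ln\frac{|C|}{|C'|}+\xi\right).$$
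In that case $(C',p)$ is $(\xi+\ln(|C|/|C'|))$-regular.

This notion is a variant of entropic independence [2]. We obtain it by passing to an extremal subfamily, much as spread families are obtained in [1]. Define
$$\ell_p(X)=\sum_tp_t+\sum_{t\in X}\ln\frac1{p_t},\qquad\ell(C)=\min_{p\in[0,1]^m}\max_{j\in C}\ell_p(X_j),\qquad\sigma(C)=\ln|C|-\frac{\ell(C)}{L^2}.$$
We call $\sigma(C)$ the *score* of $C$. For $\emptyset\ne C'\subseteq C$,
$$\sigma(C)\le\ln|C|\qquad\text{and}\qquad\sigma(C')\ge\sigma(C)-\ln\frac{|C|}{|C'|}.\tag{5}$$

**Lemma 5.** *If no nonempty subset of $C$ has a larger score than $C$, then $(C,p^C)$ is $1$-regular.*

*Proof.* Let $p^*$ attain $\ell(C)$. Fix a nonempty $C'\subseteq C$, and put $p'=p^{C'}$ and $u=\ln(|C|/|C'|)$. For $y\ge0$, let
$$C_y=\{j\in C':\ \ell_{p^*}(X_j)-\ell_{p'}(X_j)\ge y\}.$$
If $C_y\neq\emptyset$, then $\ell(C_y)\le\ell(C)-y$. By maximality of the score, $|C_y|\le|C|e^{-y/L^2}$. Thus the average of $\ell_{p^*}(X_j)-\ell_{p'}(X_j)$ over $C'$ is at most
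$$\int_0^\infty\min\left(1,e^{u-y/L^2}\right)dy=L^2(u+1).$$

This average equals $\sum_t\left(p^*_t-p'_t+p'_t\ln(p'_t/p^*_t)\right)$. It is at least $H(p',p^*)$, because $\ln y\ge2(1-y^{-1/2})$ for $y>0$. The case $C'=C$ gives $H(p^C,p^*)\le L^2$. Hence
$$H(p',p^C)\le2L^2(u+1)+2L^2\le4L^2(u+1).\qquad∎$$

**Lemma 6.** *Let $(A,p)$ be $\zeta$-regular, with $\sum_tp_t\le w$ and $|X_j|\le w$ for all $j\in A$. Let $(B,a)$ be $1$-regular. Let $0\le s_t\le L^3$, where $s_t=0$ unless $p_t,a_t\in[d^{-3},\tau]$. Put $\mu=\sum_ts_tp_ta_t$.*

*Then, for all but at most $|B|/d^2$ items $j'\in B$, there are $0\le\omega\le3L\mu$ and a nonempty $A^*\subseteq A$ such that*
$$\sum_{t\in X_j\cap X_{j'}}\ln(1+s_t)\ge\omega\quad\text{for all }j\in A^*,\qquad\ln\frac{|A|}{|A^*|}\le\omega-\left(1-\frac6L\right)\mu+\zeta.$$

*Proof.* If $\mu<\zeta$, take $\omega=0$ and $A^*=A$. So let $\mu\ge\zeta$, and note that $\mu\le L^3\tau w\le w$. Suppose that the set $B'$ of items for which the conclusion fails has $|B'|>|B|/d^2$. Then $(B',a)$ is $\zeta$-regular.

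Put $r=\lfloor\mu\rfloor$ and $\eta=1/L$. For a set $Q$ of tests, let $A_Q=\{j\in A:Q\subseteq X_j\}$, and define $B'_Q$ in the same way. We build sequences of $r$ tests, one test at a time. If $Q$ is the set chosen so far, call $t$ *admissible* when $s_t>0$, $t\notin Q$, and
$$p^{A_Q}_t\ge(1-\eta)^2p_t,\qquad p^{B'_Q}_t\ge(1-\eta)^2a_t.$$
An admissible choice keeps at least a $d^{-4}$ fraction of $A_Q$ and of $B'_Q$. So, after fewer than $r$ admissible choices, regularity bounds both $H(p^{A_Q},p)$ and $H(p^{B'_Q},a)$ by
$$4L^2(4L\mu+\zeta)\le20L^3\mu.$$

An inadmissible $t$ with $s_t>0$ contributes at least $\eta^2p_t$ to the first of these quantities, or at least $\eta^2a_t$ to the second. This includes $t\in Q$, where $p_t^{A_Q}=1$ and $p_t\le\tau$. Therefore
$$\sum_{t\text{ inadmissible}}s_tp_ta_t\le L^3\tau\eta^{-2}\cdot40L^3\mu\le\eta\mu.$$
It follows that
$$\sum_{t\text{ admissible}}s_t\,p_t^{A_Q}p_t^{B'_Q}\ge(1-\eta)^5\mu.$$
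Iterate this $r$ times. Each set arises from at most $r!\le er(r/e)^r$ sequences, so
$$\sum_{|Q|=r}\frac{|A_Q|}{|A|}\frac{|B'_Q|}{|B'|}\prod_{t\in Q}s_t\ge\frac{((1-\eta)^5\mu)^r}{r!}\ge\frac{e^{(1-6/L)r}}{er}.\tag{6}$$

The left side of (6) is the average, over $(j,j')\in A\times B'$, of
$$S(j,j')=\sum_{Q\subseteq X_j\cap X_{j'},\ |Q|=r}\ \prod_{t\in Q}s_t.$$
Fix $j'\in B'$ for which the average over $j$ is at least the right side of (6). Put $\Omega_j=\sum_{t\in X_j\cap X_{j'}}\ln(1+s_t)$. Then $S(j,j')\le e^{\Omega_j}$. Since $r\ge\zeta/2$, we also have
$$S(j,j')\le(eL^3w/r)^r\le d^{3r}\le e^{3L\mu}.$$

Group the items of $A$ by the integer $\omega=\lfloor\min(\Omega_j,3L\mu)\rfloor$. Some group $A^*$ satisfies
$$\frac{|A^*|}{|A|}\,e^{\omega+1}\ge\frac{e^{(1-6/L)r}}{er(3L\mu+1)}.$$
For large $n$ we have $2+\ln(er(3L\mu+1))\le\zeta$. So the conclusion holds for $j'$, contradicting $j'\in B'$. ∎

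**The starting set.** Expose $\lceil\epsilon d\rceil$ items of $I$, and replace each test that contains one of them by the empty test. From now on, $X_j$ refers to the new matrix. Since $y(1-y)^{\epsilon d}\le1/(\epsilon d)$ on $[0,1]$, the expected average of $|X_j|$ is at most $c_0N/\epsilon$. So, with probability at least $1-\epsilon$, this average is at most $c_0N/\epsilon^2$. We condition on such an outcome. Then at most $\gamma n/8$ items have $|X_j|>w$.

Put $b=\lfloor N/(L+2\ln L)\rfloor$. Since $\ln(em/b)\le L+\ln L+O(1)$, the number of items with an own subset of size at most $b$ is at most $(em/b)^b\le\gamma n/8$.

Partition $[n]$ into *classes* by repeatedly removing a subset of maximum score from the remaining items. Lemma 5 applies to every class. Let $B(j)$ be the class of $j$, and put
$$\bar\alpha_t=\frac1n\sum_jp_t^{B(j)}\,\mathbf 1\!\left[d^{-3}\le p_t^{B(j)}\le\tau\right].$$
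Let $\alpha_t$ be the multiple of $d^{-3}$ in $[\bar\alpha_t+d^{-3},\bar\alpha_t+2d^{-3})$. Note that $\alpha_t\le2\tau$. At most $\alpha_tn$ items $j$ have both $t\in X_j$ and $p_t^{B(j)}\le\tau$. Hence
$$\psi(j)=\sum_{t\in X_j:\ p_t^{B(j)}\le\tau}\frac1{\alpha_t}$$
has average at most $m$, and at least $\gamma n/2$ items have $\psi(j)\le(1+\gamma)m$.

Call $j$ a *candidate* if $\psi(j)\le(1+\gamma)m$, $|X_j|\le w$, and $j$ has no own subset of size at most $b$. There are at least $\gamma n/4$ candidates.

Consider the classes that were removed while at least $\gamma n/8$ candidates remained. Together they contain at least $\gamma n/8$ candidates. So, in one such class $B_0$, the set $A_{\rm start}$ of candidates has size at least $\gamma|B_0|/8$.

The score of $B_0$ is at least that of the set of candidates remaining just before its removal. Taking $p_t=1/d$ shows that $\ell(C)\le m/d+wL$ for every set $C$ of candidates. By (5),
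$$\sigma(A_{\rm start})\ge N-O(N/L).\tag{7}$$

We *discard* the tests with $p_t^{B_0}>\tau$, and let $U_{\rm start}$ consist of the other tests. By (4) and regularity,
$$\sum_tp_t^{B_0}\le2w+8L^2(\ln(8/\gamma)+1)\le3w.$$
So at most $3w/\tau$ tests are discarded here.

**States and cleaning.** A *state* is a triple $(A,p,U)$, with $\emptyset\ne A\subseteq A_{\rm start}$ and $U\subseteq U_{\rm start}$, such that:

- $(A,p)$ is $\zeta$-regular, $\sum_tp_t\le w$, and $p_t\le\tau$ for $t\in U$;
- for each value $\alpha$, the number of $t\in X_j\cap U$ with $\alpha_t=\alpha$ is the same for all $j\in A$.

We turn a pair $(A^*,U^*)$ into a state by *cleaning* it. Take $C\subseteq A^*$ of maximum score, and put $p=p^C$. Discard $D^*=\{t\in U^*:p_t>\tau\}$, and put $U=U^*\setminus D^*$. Let $A$ be a largest subset of $C$ on which $|X_j\cap D^*|$ and all the counts in the second condition are constant.

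We have $|C|/|A|\le(m+1)^{d^3+1}\le e^{\zeta-1}$. So $(A,p,U)$ is a state, and $\sigma(A)\ge\sigma(A^*)-\zeta$. By (4),
$$\tau|D^*|\le2|X_j\cap D^*|+8L^2\zeta\qquad(j\in A).$$

We will clean at most $2d+1$ times, with nested sets $A$ and disjoint sets $D^*$. Summing the last inequality for an item of the final set shows that the set $D$ of all discarded tests satisfies
$$|D|\le6w/\tau\le L^{11}N.\tag{8}$$
The initial state $(A_0,p^0,U_0)$ is obtained by cleaning $(A_{\rm start},U_{\rm start})$.

**A round.** In a state $(A,p,U)$, choose weights $s_t\in[0,L^3]$, for $t\in U$, that depend on $t$ only through $\alpha_t$. Expose the next item $j'$ of $I$. Apply Lemma 6 with $B=B(j')$ and $a=p^B$, replacing the weight of $t$ by $0$ unless $t\in U$ and $p_t,a_t\in[d^{-3},\tau]$. This gives $\mu$, $\omega$ and $A^*$.

If $j'$ is one of the items excluded by the lemma, call the round *exceptional*, and take $\omega=0$ and $A^*=A$. In either case, clean $(A^*,U\setminus X_{j'})$ to obtain the next state $(A',p',U')$.

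In every round, $0\le\omega\le3L\mu$ and $\sigma(A')\ge\sigma(A)-\omega-2\zeta$, and
$$\sum_{t\in X_j\cap(U\setminus U')}\ln(1+s_t)\ge\omega\qquad(j\in A').\tag{9}$$
In a round that is not exceptional,
$$\sigma(A')\ge\sigma(A)-\omega+(1-6/L)\mu-2\zeta\qquad\text{and}\qquad\omega\ge\mu/2-\zeta.\tag{10}$$
Finally, $\mu\le\tau w\max_ts_t$. Conditionally on the earlier rounds,
$$\mathbf E\mu=\sum_{t\in U,\ p_t\ge d^{-3}}s_tp_t\bar\alpha_t=\sum_{t\in X_j\cap U}s_t\alpha_t\pm O\!\left(\frac N{dL}\right)\qquad(j\in A).\tag{11}$$

To verify (11), note that the last sum equals $\sum_{t\in U}s_t\alpha_tp^A_t$. Replacing $\bar\alpha_t$ by $\alpha_t$, and restoring the terms with $p_t<d^{-3}$, changes the first sum by $O(L^3N/d^2)$. Replacing $p$ by $p^A$ changes it by at most $2L^3\tau\|p-p^A\|_1$. By the Cauchy–Schwarz inequality,
$$\|p-p^A\|_1\le\sqrt{4wH(p,p^A)}=O(LN/d).$$

We write $(A_i,p^i,U_i)$ for the state after round $i$, and $z_i$ for the common value of $|X_j\cap U_i|$ over $j\in A_i$.

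**Lemma 7.** *The weights in the first $d$ rounds can be chosen so that, with probability $1-o(1)$,*
$$\sigma(A_d)\ge\gamma N/4\qquad\text{and}\qquad z_d\le(\kappa+2/\Lambda)N.$$

*Proof.* For $0\le i\le d$, define
$$v^i_t(\lambda)=-\ln\left(1-(1-e^{-\lambda})(1-\alpha_t)^{d-i}\right).$$
This function is increasing and concave, and $0\le v^i_t(\lambda)\le\lambda$. Direct calculation gives
$$v^i_t-v^{i-1}_t=\ln\left(1+\alpha_t(e^{v^i_t}-1)\right)\le\alpha_t(e^{v^i_t}-1),\qquad0\le\frac{\partial}{\partial\lambda}e^{v^i_t}\le e^\lambda(1-\alpha_t)^{d-i}.\tag{12}$$
For any $j\in A_i$, put
$$f_i(\lambda)=\sum_{t\in X_j\cap U_i}v^i_t(\lambda)-\kappa N\lambda-\frac{N\lambda^2}{\Lambda^2},\qquad\Theta_i=\max_{1/\Lambda\le\lambda\le\Lambda}f_i(\lambda).$$
These do not depend on $j$. We follow the potential $\Phi_i=\sigma(A_i)-\Theta_i$.

*The initial value.* We have $v^0_t(\lambda)\le v(d\alpha_t,\lambda)\le\phi(\lambda)/(d\alpha_t)$. Since $\psi(j)\le(1+\gamma)m$, inequality (2) gives $\Theta_0\le(1-\gamma)N$. By (7),
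$$\Phi_0\ge\gamma N-O(N/L).$$

*One round.* Let $\lambda_i$ attain $\Theta_{i-1}$. In round $i$, use the weights $s_t=e^{v^i_t(\lambda_i)}-1\le e^\Lambda$, and denote the resulting values by $\mu_i$ and $\omega_i$. For $j\in A_{i-1}$, put
$$\Delta_i(\lambda)=\sum_{t\in X_j\cap U_{i-1}}\alpha_t\left(e^{v^i_t(\lambda)}-1\right),\qquad G_i=\sum_{t\in X_j\cap U_{i-1}}\alpha_t(1-\alpha_t)^{d-i}.$$
By (12), both $\Delta_i$ and its derivative lie in $[0,e^\Lambda G_i]$ on $[0,\Lambda]$.

Now fix $j\in A_i$ and $\lambda\in[1/\Lambda,\Lambda]$. By (9), monotonicity and concavity,
$$\sum_{t\in X_j\cap(U_{i-1}\setminus U_i)}v^i_t(\lambda)\ge\min(1,\lambda/\lambda_i)\,\omega_i\ge\omega_i-\Lambda\omega_i|\lambda-\lambda_i|.$$
The quadratic term in $f_{i-1}$ gives $f_{i-1}(\lambda)\le\Theta_{i-1}-N(\lambda-\lambda_i)^2/\Lambda^2$. Combining these bounds with (12),
$$f_i(\lambda)\le\Theta_{i-1}+\Delta_i(\lambda_i)-\omega_i+(e^\Lambda G_i+\Lambda\omega_i)|\lambda-\lambda_i|-\frac{N(\lambda-\lambda_i)^2}{\Lambda^2}.$$

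The last two terms total at most $\Lambda^2(e^\Lambda G_i+\Lambda\omega_i)^2/(4N)$. This is $O((G_i+\mu_i)/L)$, because $G_i\le2\tau w$, $\omega_i\le3L\mu_i$ and $\mu_i\le e^\Lambda\tau w$. By (10), a round that is not exceptional therefore satisfies
$$\Phi_i-\Phi_{i-1}\ge\mu_i-\Delta_i(\lambda_i)-O\!\left(\frac{G_i+\mu_i}L\right)-2\zeta.\tag{13}$$

*Summing the rounds.* Evaluating every $G_i$ at one item $j\in A_d$ shows that $\sum_iG_i\le|X_j|\le w$. Let $\bar\mu_i$ be the conditional mean of $\mu_i$. By (11),
$$\bar\mu_i=\Delta_i(\lambda_i)\pm O(N/(dL)).$$
Hence $\sum_i\bar\mu_i=O(N)$ always. The martingale sum $\sum_i(\mu_i-\bar\mu_i)$ has variance at most
$$e^\Lambda\tau w\,\mathbf E\sum_i\bar\mu_i=O(\tau N^2).$$
By Chebyshev's inequality, its absolute value is at most $N/L$ with probability $1-o(1)$. The probability that some round is exceptional is at most $1/d$. Summing (13), we obtain, with probability $1-o(1)$,
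$$\Phi_d\ge\gamma N-O(N/L)\ge\gamma N/2.$$

*The final value.* We have $f_d(\lambda)=\lambda(z_d-\kappa N)-N\lambda^2/\Lambda^2$. Taking $\lambda=1/\Lambda$ and using (3) gives $\Theta_d\ge-\gamma N/4$. Thus $\sigma(A_d)=\Phi_d+\Theta_d\ge\gamma N/4$. Taking $\lambda=\Lambda$ gives
$$\Lambda(z_d-\kappa N)-N\le\Theta_d\le\sigma(A_d)\le N,$$
which is the bound on $z_d$. ∎

Each late defective will cover about $N/L$ of the remaining tests. When $\kappa=0$, we therefore need to reduce $z_d$ further.

**Lemma 8.** *Let $\kappa=0$, and suppose that the conclusion of Lemma 7 holds. With probability at least $1-\epsilon$, at most $\lceil\epsilon d\rceil$ further rounds lead to a state with*
$$\sigma(A_i)\ge\gamma N/8\qquad\text{and}\qquad z_i\le N/L.$$

*Proof.* While $z_{i-1}>N/L$, and for at most $\lceil\epsilon d\rceil$ rounds, use the weights $s_t=y^3$, where $y=N/z_{i-1}\in[\Lambda/2,L]$. By (9),
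$$\omega_i\le(z_{i-1}-z_i)\ln(1+y^3).\tag{14}$$
By (3), the total loss of score is at most
$$\int_0^{2N/\Lambda}\ln\left(1+(N/z)^3\right)dz+2\zeta d\le\gamma N/8.$$

For $j\in A_{i-1}$, the Cauchy–Schwarz inequality gives
$$\sum_{t\in X_j\cap U_{i-1}}\alpha_t\ge\frac{z_{i-1}^2}{\psi(j)}\ge\frac{z_{i-1}^2}{2c_0dN}.$$
By (11), $\mathbf E\mu_i\ge yN/(3c_0d)$. The value $\mu_i$ depends only on the class of the exposed item, and at least half of each class is not exceptional. By (10), (14) and the choice of $\Lambda$, conditionally on the earlier rounds,
$$\mathbf E[z_{i-1}-z_i]\ge\frac{\mathbf E\mu_i/4-\zeta}{\ln(1+y^3)}\ge\frac{2N}d-\zeta\ge\frac Nd.$$
The expected number of rounds is thus at most $z_d\,d/N\le\epsilon^2d$. By Markov's inequality, all $\lceil\epsilon d\rceil$ rounds are used with probability at most $\epsilon$. ∎

**Lemma 9.** *With probability at least $1-3\epsilon$, the original matrix $M$ is not $(n,I,k_0)$-disjunct, where $k_0=O(\ln\ln d)$ if $\kappa=0$, and $k_0=\lfloor(\kappa+\epsilon)\ln d\rfloor$ if $\kappa>0$. In particular, if $3\epsilon<1-\delta$, then*
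$$c^D\left(d+2\lceil\epsilon d\rceil,\,k_0\right)\ge c_0d.$$

*Proof.* With probability at least $1-3\epsilon$, the initial exposure, Lemma 7 and, for $\kappa=0$, Lemma 8 all succeed. Let $(A,p,U)$ be the final state. Then $|A|\ge n^{\gamma/8}$.

Put $b'=\lfloor\gamma N/(120\ln L)\rfloor$. By (8), the number of subsets of $D$ of size at most $b'$ is at most
$$(eL^{11}N/b')^{b'}\le L^{12b'}\le n^{\gamma/10}.$$
So some $j\in A\setminus I$ has no own subset of size at most $b'$ inside $D$. Being a candidate, $j$ also has no own subset of size at most $b$.

Split $X_j\cap D$ into at most $\lceil w/b'\rceil=O(\ln L)$ parts of size at most $b'$. Split $X_j\cap U$ into as few parts of size at most $b$ as possible. The second split has $O(1)$ parts if $\kappa=0$, and at most $(\kappa+\epsilon^2+o(1))L$ parts otherwise.

For each part, choose an item other than $j$ that lies in all of its tests. These items form a set $K$ with $|K|\le k_0$. Every test of the original matrix that contains $j$ either contains an item of $I$ or belongs to one of the parts. Hence $M$ is not $(n,I\cup K)$-disjunct. ∎

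*Proof of Theorem 5.* The quantity $c^D$ is nondecreasing in both arguments. Apply Lemma 9 with $\lfloor d/(1+3\epsilon)\rfloor$ in place of $d$. If $\kappa^*=0$, take $\kappa=0$. Otherwise take $0<\kappa<\kappa^*$ and $\epsilon<\kappa^*-\kappa$.

In both cases $k_0\le k$ for large $d$, and so
$$c^D(d,k)\ge c_0\lfloor d/(1+3\epsilon)\rfloor.$$
Let $\epsilon\to0$, $c_0\to\Gamma(\kappa)$ and $\kappa\to\kappa^*$, and use the continuity of $\Gamma$. ∎

## References

1. R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194, 2021.
2. N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. *STOC*, 2022.
3. A. Barg, A. Mazumdar. Group testing schemes from codes and designs. *IEEE Trans. Inf. Theory* 63, 2017.
4. A. Blum, J. Spencer. Coloring random and semi-random $k$-colorable graphs. *J. Algorithms* 19, 1995.
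5. N. H. Bshouty, N. Diab, S. R. Kawar, R. J. Shahla. Non-adaptive randomized algorithm for group testing. *ALT*, 2017.
6. N. H. Bshouty, G. Haddad, C. A. Haddad-Zaknoon. Bounds for the number of tests in non-adaptive randomized algorithms for group testing. arXiv:1911.01694.
7. A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, P. Loick. Optimal group testing. arXiv:1911.02287.
8. R. Dorfman. The detection of defective members of large populations. *Ann. Math. Statist.* 14, 1943.
9. A. G. D'yachkov, V. V. Rykov. Bounds on the length of disjunctive codes. *Problemy Peredachi Informatsii* 18, 1982.
10. A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii, V. Yu. Shchukin. Almost disjunctive list-decoding codes. arXiv:1407.2482.
11. P. Erdős, P. Frankl, Z. Füredi. Families of finite sets in which no set is covered by the union of $r$ others. *Israel J. Math.* 51, 1985.
12. Z. Füredi. On $r$-cover-free families. *J. Combin. Theory Ser. A* 73, 1996.
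13. Y. Ihara. Some remarks on the number of rational points of algebraic curves over finite fields. *J. Fac. Sci. Univ. Tokyo* 28, 1981.
14. W. Kautz, R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory* 10, 1964.
15. D. McMorrow, J. Scarlett. Optimal non-adaptive group testing with one-sided error guarantees. arXiv:2506.10374.
16. M. Mézard, C. Toninelli. Group testing with random pools: optimal two-stage algorithms. *IEEE Trans. Inf. Theory* 57, 2011.
17. A. Sebő. On two random search problems. *J. Statist. Plann. Inference* 11, 1985.
18. M. A. Tsfasman, S. G. Vlăduţ. *Algebraic-Geometric Codes*. Kluwer, 1991.
19. M. A. Tsfasman, S. G. Vlăduţ, T. Zink. Modular curves, Shimura curves, and Goppa codes, better than Varshamov–Gilbert bound. *Math. Nachr.* 109, 1982.

## A Preliminaries

**Lemma 10.** *(i) The function $\Gamma$ is nondecreasing and continuous on $[0,\infty)$. Moreover, $\Gamma(0)=1/(\ln2)^2$, and $\Gamma(\kappa)/\kappa\to e$ as $\kappa\to\infty$.*

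*(ii) Let $\kappa_d\ge0$. Suppose that $c_d\le(1+o(1))(1+\lambda\kappa_d)/(x\,v(x,\lambda))$ for all fixed $x,\lambda>0$. Then $c_d\le(1+o(1))\Gamma(\kappa_d)$.*

*Proof.* (i) The function $\Gamma$ is an infimum of increasing affine functions. It is therefore nondecreasing, concave and upper semicontinuous, and hence continuous. Substituting $y=e^{-x}$,
$$\sup_\lambda\phi(\lambda)=\max_{0<y<1}\ln y\,\ln(1-y)=(\ln2)^2.$$
By Jensen's inequality, $v(x,\lambda)\le\lambda e^{-x}$. So $\phi(\lambda)\le\lambda/e$ and $\Gamma(\kappa)\ge e\kappa$. In the other direction, $\limsup\Gamma(\kappa)/\kappa\le\lambda/v(1,\lambda)$, which tends to $e$ as $\lambda\to0$.

(ii) Pass to a subsequence on which $\kappa_d$ converges in $[0,\infty]$. If the limit is finite, choose $(x,\lambda)$ nearly optimal for that limit. Otherwise take $x=1$ and $\lambda$ small. ∎

The last lemma is a routine extension of the classical result for a known number of defectives. It is used only for comparison with Theorem 1.

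**Lemma 11.** *For every $d\ge1$, we have $c(d,0)=d/\ln2$.*

*Proof.* The lower bound follows from $2^m\ge(1-\delta)\binom nd$.

For the upper bound, take $m=\lceil(1+\epsilon)d\log_2n\rceil$ rows with independent entries, each equal to $0$ with probability $p=2^{-1/d}$. Output a smallest set consistent with the answers. In this proof, limits refer to $n\to\infty$.

With probability $1-o(1)$, no proper subset of $I$ is consistent. Any other wrong consistent set of size at most $|I|$ can be extended by items of $I$ to a consistent set $J$ with $|J|=|I|$ and $r=|J\setminus I|\ge1$.

Put $y=p^r\ge1/2$, and let $h$ be the binary entropy in nats. Condition on the columns of $I$. With probability $1-o(1)$, every row pattern on $I$ has asymptotically its expected frequency. Then a given $J$ is consistent with probability
$$\exp\left(-(p^{|I|-r}h(y)+o(1))m\right).$$
We have $p^{|I|-r}\ge1/(2y)$, and $h(y)\ge2y\ln(1/y)$ for $y\ge1/2$. So this probability is at most $2^{-(1-o(1))rm/d}$. For each $r$ there are at most $2^dn^r$ such sets $J$, and a union bound completes the proof. ∎
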